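# The index dimension needed to remove tame discontinuities in partitioned optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partitioned optimization splits a problem along the fibres of a continuous index function. We ask how many quantities must be fixed before the objective is continuous on every fibre. For tame objectives, such as semialgebraic ones, the answer is the *depth* $k$ of the discontinuities. This is the number of times one must restrict to the closure of the set of discontinuity points to reach a continuous function. If the subproblems are partitioned again, with index dimensions $d_1,\dots,d_L$, then the smallest depth that can be guaranteed on the final subproblems is exactly $\lfloor k/\prod_\ell(d_\ell+1)\rfloor$. Thus $k$ quantities are needed at once, but only $\lceil\log_2(k+1)\rceil$ in sequence. The lower bound holds for all continuous index functions. For a lower semicontinuous semialgebraic objective on a compact set, with finitely many ample semialgebraic pieces of uniform continuity, the same dimensions also make every reformulated problem continuous. Finally, exactly $\lceil\log_2 n\rceil+1$ scalar levels are needed to cut $\mathbb R^n$ into arbitrarily small sets. This closes the remaining gap in a problem of Krieg, Novak and Ullrich.

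# 1 Introduction

The *partitioned optimization framework* (POf) of Audet, Bouchet and Bourdin [1] fixes the value of an index function, solves the resulting subproblem, and optimizes over the index with a derivative-free method. Its leading use is to remove discontinuities from the subproblems, and it is practical only if the index has a small dimension. The partition is an input of that framework. This work determines the smallest dimension that a suitable partition can have, both for the POf and for its recursive application. Section 1.1 gives an example, Section 1.2 states the results, Section 1.3 compares them with earlier work, and Section 1.4 describes the remaining sections.

**Notation:** We write $\overline{\mathbb R}\triangleq\mathbb R\cup\{\pm\infty\}$, $[\![a,b]\!]$ for an interval of integers, and $\mathbf 1[\cdot]$ for an indicator. As in [1], a set is *ample* if it lies in the closure of its interior. *Definable* refers to a fixed o-minimal structure on the real field [5], and may be read as *semialgebraic*. For continuity and definability, $\overline{\mathbb R}$ is identified with $[-1,1]$ by a semialgebraic homeomorphism. A function is *continuous on* a set if its restriction to that set is continuous.

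## 1.1 Motivation and motivating example

Let $\widetilde\varphi$ be continuous on $\mathbb R^3$, and add a fixed charge for each positive variable:

$$\varphi(y)\triangleq\widetilde\varphi(y)+\mathbf 1[y_1>0]+\mathbf 1[y_2>0]+\mathbf 1[y_3>0].$$

Fixing all three variables removes the discontinuities but reduces nothing. One may hope that two well-chosen nonlinear quantities suffice. They do not: by Theorem 1 below, every continuous $\chi:\mathbb R^3\to\mathbb R^2$ has a fibre on which $\varphi$ is discontinuous.

However, two quantities suffice if the second is chosen after the first. Fix the median of $|y_1|,|y_2|,|y_3|$. If it is positive, fix their minimum, and otherwise fix their maximum. The number of zero coordinates is now constant. The signs are therefore locally constant, and $\varphi$ is continuous. We find the general law behind this example.

## 1.2 Contributions

Let $\Omega$ be a nonempty closed subset of a normed space $\mathbb Y$, and consider the minimization of $\varphi:\Omega\to\overline{\mathbb R}$.

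**Framework 1** (nested partition). A *type* is a list $(d_1,\dots,d_L)$ of positive integers, with $L\ge0$. Its *capacity* is $P\triangleq\prod_{\ell=1}^L(d_\ell+1)$. A *nested partition* of this type starts from $\Omega$. At level $\ell\in[\![1,L]\!]$, each nonempty set $E=\Omega(x_1,\dots,x_{\ell-1})$ receives a continuous *index function* $\chi_E:E\to\mathbb R^{d_\ell}$, and is split into the fibres

$$\Omega(x_1,\dots,x_\ell)\triangleq\chi_E^{-1}(x_\ell).$$

The dependence of $\chi_E$ on $E$ is arbitrary. The nonempty sets $\Omega(x_1,\dots,x_L)$ are the *terminal sets*. The *reformulation at $E$* is

$$\underset{x\in\chi_E(E)}{\text{minimize}}\quad\Phi_E(x)\triangleq\inf\varphi\big(\chi_E^{-1}(x)\big).$$

The case $L=1$ is the partition of the POf, restricted to $\Omega$. Larger $L$ amounts to applying the POf to its own subproblems. Continuity of the index is the hypothesis that transfers local solutions from the reformulation to the original problem in [1, Theorem 2.b].

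**Definition 1** (depth). For a function $\psi:E\to\overline{\mathbb R}$ on a metric space, let $D_0(\psi)\triangleq E$. Let $D_{j+1}(\psi)$ be the closure of the set of points at which $\psi_{|D_j(\psi)}$ is discontinuous. Then $\operatorname{depth}(\psi)$ is the least $k\ge0$ such that $D_{k+1}(\psi)=\emptyset$, or $+\infty$ if there is none.

Depth $0$ means continuity, and the example above has depth $3$. Our first assumption describes composite objectives of the kind considered in [1, Section 3], with a tame discontinuous part.

**Assumption 1.** We have $\varphi=\widetilde\varphi+\varepsilon\circ f$, where $\widetilde\varphi:\Omega\to\mathbb R$ and $f:\Omega\to Z$ are continuous and $Z\subseteq\mathbb R^p$ is closed. Each point of $Z$ has a neighbourhood in $Z$ on which $f$ has a continuous right inverse. The restriction of $\varepsilon:Z\to\overline{\mathbb R}$ to $Z\cap B$ is definable for every closed ball $B$.

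This covers every definable function on a closed subset of $\mathbb R^n$, by taking $f$ to be the identity. It also allows $\mathbb Y$ to have infinite dimension.

**Theorem 1.** Under Assumption 1, $k\triangleq\operatorname{depth}(\varphi)=\operatorname{depth}(\varepsilon)\le p$. For every type of capacity $P$,

$$\min_{\text{nested partitions}}\ \ \max_{\text{terminal sets }E}\ \operatorname{depth}(\varphi_{|E})=\left\lfloor\frac kP\right\rfloor .$$

In particular, $\varphi$ can be made continuous on all terminal sets if and only if $P\ge k+1$. With one level, this holds if and only if $d_1\ge k$. With scalar levels, it holds if and only if $L\ge\lceil\log_2(k+1)\rceil$.

Discontinuities removed from the subproblems may reappear in the reformulation, as they do in the motivating example of [1]. Under a second assumption, this can be avoided at no cost in dimension.

**Assumption 2.** The set $\Omega\subseteq\mathbb R^n$ is compact and $\varphi=\widetilde\varphi+\varepsilon$, where $\widetilde\varphi:\Omega\to\mathbb R$ is continuous and $\varepsilon:\Omega\to\mathbb R$ is definable and lower semicontinuous. Moreover, $\Omega$ has a finite partition into ample definable sets $Y_i$ on each of which $\varepsilon$ is uniformly continuous.

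**Theorem 2.** Let Assumption 2 hold and let $k\triangleq\operatorname{depth}(\varphi)$. For every type of capacity $P\ge k+1$, there is a nested partition, independent of $\widetilde\varphi$, such that

a) $\varphi$ is continuous on every terminal set;

b) every reformulation is the minimization of a continuous function over a simplex.

Assumption 2 implies Assumption 1, so the condition $P\ge k+1$ is necessary.

Our last result concerns a stronger demand. If the terminal sets have diameter at most $\delta$, then any feasible point solves its subproblem up to $O(\delta)$ for a Lipschitz objective, and no subproblem solver is needed.

**Theorem 3.** Let $\Omega\subseteq\mathbb R^n$ be closed with nonempty interior, and let $(d_1,\dots,d_L)$ have capacity $P$. The following statements are equivalent:

a) for every $\delta>0$, some nested partition of type $(d_1,\dots,d_L,1)$ has all its terminal sets of diameter at most $\delta$;

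b) $P\ge n$.

In particular, the least number of adaptive continuous scalar measurements that recover every vector of $\mathbb R^n$ to arbitrary precision is exactly $\lceil\log_2n\rceil+1$.

## 1.3 Literature review

The depth plus one is Hertling's *level of discontinuity* [7], in the variant denoted by $\mathrm{Lev}^2$ in [11]. Its description by closed filtrations (Lemma 1.a) is known [4]. Hertling showed that the level governs the number of comparisons in a computation tree with continuous operations, and that balanced trees are optimal. The upper bound in Theorem 1 is this balancing idea. His lower bound counts the branches of a finite tree, whereas an index function has a continuum of branches, which can be far more powerful (Section 3.3). The new content of Theorem 1 is that, for a tame objective, a continuous index in $\mathbb R^d$ is worth no more than a test with $d+1$ outcomes. Our jump cubes are continuous analogues of Ziegler's flags of sequences [13].

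Multiplication by $d+1$ appears in Gromov's inequality for the Urysohn widths of fibres [6, Corollary $\mathrm H_1'$]; see [2, Theorem 2.1]. We borrow its idea of pulling back a fine cover of the index space. That inequality concerns sets that are small at a prescribed scale, and a set on which $\varphi$ is continuous need not be small. Our proof therefore selects a hierarchy of scales that depends on the index function. Balitskiy and Berdnikov prove that Gromov's inequality is sharp using a join map on a triangulation with $n+1$ colours [2, Theorem 2.2]. Theorem 2 uses a join map too, with a colouring that follows the discontinuities and has only $k+1$ colours.

Krieg, Novak and Ullrich [9] proved that $\lceil\log_2n\rceil+1$ adaptive continuous measurements recover a vector of $\mathbb R^n$ to arbitrary precision, and asked for lower bounds. The implication b) $\Rightarrow$ a) in Theorem 3 is their construction, whose last step they credit to Dolbeault. Ullrich [12] proved the lower bound $\lceil\log_2(n+1)\rceil$, which is one less unless $n$ is a power of two. His bound applies to any error below the radius of a ball, while ours concerns small errors. Finite covers are also used in [14] to compare adaptive and nonadaptive errors. We gain the last measurement by restricting to an embedded torus and arguing as in the classical bound on the Lusternik–Schnirelmann category of a fibration [3].

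## 1.4 Outline of this work

Section 2 contains all the proofs. Section 3 computes the depth for several classes of objectives and shows that Theorem 1 fails without tameness. Section 4 discusses what the results do and do not provide.

# 2 Proofs of Theorems 1, 2 and 3

Sections 2.1 and 2.2 give upper and lower bounds that need no tameness. Section 2.3 shows that they match under Assumption 1. Sections 2.4 and 2.5 prove the other two theorems.

## 2.1 Lemmas on the depth and the upper bound

**Lemma 1.** Let $\psi:E\to\overline{\mathbb R}$.

a) We have $\operatorname{depth}(\psi)\le k$ if and only if there are closed sets $E=F_0\supseteq\dots\supseteq F_{k+1}=\emptyset$ such that $\psi$ is continuous on each $F_j\setminus F_{j+1}$. In that case $D_j(\psi)\subseteq F_j$ for all $j$.

b) Restricting $\psi$, or precomposing it with a continuous map, does not increase its depth. Adding a continuous real function does not change the sets $D_j$.

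c) If $U\subseteq E$ is open, then $D_j(\psi_{|U})=D_j(\psi)\cap U$.

**Proof.** If the depth is at most $k$, take $F_j\triangleq D_j(\psi)$. Conversely, suppose that $D_j(\psi)\subseteq F_j$. Since $F_j\setminus F_{j+1}$ is open in $F_j$, the restriction of $\psi$ to $D_j(\psi)$ is continuous at each point outside $F_{j+1}$. Hence $D_{j+1}(\psi)\subseteq F_{j+1}$, and a) follows by induction. For b), pull back the filtration, and note that adding a continuous real function preserves the discontinuity points of every restriction. Claim c) follows by induction, since continuity and closure are local. □

**Lemma 2.** For all $d\ge0$ and $\delta>0$, the space $\mathbb R^d$ is covered by $d+1$ locally finite families $\mathcal Q_0,\dots,\mathcal Q_d$, each made of pairwise disjoint closed cubes of diameter at most $\delta$.

**Proof.** This is classical. Let $\mathcal Q_m$ consist of the cubes $\prod_i\big((d+1)z_i+m+[\tfrac12,d+\tfrac12]\big)$, for $z\in\mathbb Z^d$. A point misses $\mathcal Q_m$ only if one of its coordinates is at distance less than $\frac12$ from $m+(d+1)\mathbb Z$. Each coordinate rules out at most one $m\in[\![0,d]\!]$, so some $m$ remains. Rescale to conclude. □

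**Proposition 1.** Consider a type of capacity $P$, an integer $q\ge1$, and closed sets $\Omega=F_0\supseteq\dots\supseteq F_{Pq}=\emptyset$. Some nested partition of this type has each terminal set contained in a set $F_{aq}\setminus F_{(a+1)q}$, with $a\in[\![0,P-1]\!]$. Consequently, if $\varphi$ has finite depth $k$, then some nested partition has $\operatorname{depth}(\varphi_{|E})\le\lfloor k/P\rfloor$ on every terminal set $E$.

**Proof.** Let $q_\ell\triangleq q\prod_{m>\ell}(d_m+1)$. Suppose that a set $E$ to be split at level $\ell$ lies in $F_b\setminus F_{b+q_{\ell-1}}$, with $b$ a multiple of $q_{\ell-1}$. This is true at level $1$. Define

$$\chi_E(y)\triangleq\big(\operatorname{dist}(y,F_{b+mq_\ell})\big)_{m=1}^{d_\ell},\qquad\text{with }\operatorname{dist}(y,\emptyset)\triangleq1.$$

If $x$ has exactly $m$ zero components, then its fibre lies in $F_{b+mq_\ell}\setminus F_{b+(m+1)q_\ell}$. The first claim follows by induction. For the second, take $F_j\triangleq D_j(\varphi)$ and $q\triangleq\lfloor k/P\rfloor+1$, so that $Pq\ge k+1$, and apply Lemma 1.a. □

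## 2.2 The lower bound

For $j\in[\![1,k]\!]$, let $H_j\triangleq\{0\}^{j-1}\times[0,1]\times\,]0,1]^{k-j}$.

**Definition 2.** A *jump cube of dimension $k$* for $\varphi$ is a continuous map $\sigma:[0,1]^k\to\Omega$ with the following property for every $j\in[\![1,k]\!]$. If points $t^\nu\in H_j$ with $t_j^\nu>0$ converge to a point $t\in H_j$ with $t_j=0$, then $\varphi(\sigma(t^\nu))$ does not converge to $\varphi(\sigma(t))$.

The fibres of a continuous map need not contain cubes, so we track a weaker object. Let $J\subseteq[\![1,k]\!]$ and $0\le\alpha<\beta\le1$. A continuous map $g:[0,1]^k\to\mathbb R^J$ is *$(J,\alpha,\beta)$-outward* if, for all $i\in J$,

$$g_i(t)<0\ \text{ when }t_i\le\alpha,\qquad g_i(t)>0\ \text{ when }t_i\ge\beta .$$

**Definition 3.** Let $r\ge1$. A compact set $W\subseteq[0,1]^k$ is an *$r$-witness* if there are a set $J$ of $r$ consecutive indices and a number $\beta\in\,]0,1]$ such that

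- (W1) every $t\in W$ has $t_i=0$ for $i<\min J$ and $t_i>0$ for $i>\max J$;
- (W2) every $(J,0,\beta)$-outward map has a zero in $W$.

The next lemma is the main step.

**Lemma 3** (division). Let $d,s\ge1$, let $W$ be a $(d+1)s$-witness, and let $\chi:W\to\mathbb R^d$ be continuous. Then some fibre of $\chi$ contains an $s$-witness.

**Proof.** Suppose that no fibre does. Let $J$ and $\beta$ be the data of $W$. Split $J$ into consecutive blocks $J_0,\dots,J_d$ of size $s$, in increasing order. Let $\mu_m(t)\triangleq\max\{t_i:i\in J_0\cup\dots\cup J_{m-1}\}$, with $\mu_0\triangleq0$.

*Choice of the scales.* We construct numbers $\beta=\beta_{d+1}>\beta_d>\dots>\beta_0>0$ in this order. Given $\beta_{m+1},\dots,\beta_{d+1}$, define the compact set

$$W_m\triangleq\{t\in W:\ t_i\ge\beta_{m'}\text{ for all }m'\in[\![m+1,d]\!]\text{ and }i\in J_{m'}\}.$$

We choose $\beta_m$ with the following property.

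> $(*_m)$ For every $Q\subseteq\mathbb R^d$ of diameter at most $\beta_m$, some $(J_m,\beta_m,\beta_{m+1})$-outward map has no zero in $\{t\in W_m:\chi(t)\in Q,\ \mu_m(t)\le\beta_m\}$.

Let $x\in\chi(W)$. The compact set $\{t\in W_m:\chi(t)=x,\ \mu_m(t)=0\}$ satisfies (W1) for $J_m$, and it is not an $s$-witness. Hence some $(J_m,0,\beta_{m+1})$-outward map $g^x$ has no zero in it. The zeros of $g^x$ in $W_m$ form a compact set, so there is $\eta_x\in\,]0,\beta_{m+1}[$ such that

$$\max\{\|\chi(t)-x\|,\ \mu_m(t)\}>2\eta_x\quad\text{at each of these zeros.}$$

By compactness of the cube, we may decrease $\eta_x$ so that $g^x$ is also $(J_m,\eta_x,\beta_{m+1})$-outward. Cover $\chi(W)$ by finitely many open balls $B(x,\eta_x)$, and let $\beta_m$ be the smallest of their radii. A set $Q$ of diameter at most $\beta_m$ that meets $\chi(W)$ lies within distance $2\eta_x$ of one of the centres $x$. The map $g^x$ then satisfies $(*_m)$. If $Q$ misses $\chi(W)$, any outward map does.

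*Gluing.* Let

$$R\triangleq\{t\in W:\ \beta_m\le t_i\le\beta_{m+1}\text{ for all }m\in[\![0,d]\!]\text{ and }i\in J_m\}.$$

Every $t\in R$ satisfies $t\in W_m$ and $\mu_m(t)\le\beta_m$ for all $m$. Take the families of Lemma 2 with $\delta\triangleq\beta_0$, and fix $m$. The sets $R_Q\triangleq R\cap\chi^{-1}(Q)$, for $Q\in\mathcal Q_m$, are compact and pairwise disjoint, and only finitely many are nonempty. For each nonempty one, $(*_m)$ gives a $(J_m,\beta_m,\beta_{m+1})$-outward map $g^Q$ with no zero in $R_Q$. Choose continuous functions $w_Q:[0,1]^k\to[0,1]$ with disjoint supports and with $w_Q=1$ on $R_Q$. Let $g^\circ$ be any $(J_m,\beta_m,\beta_{m+1})$-outward map, and set

$$g^m\triangleq\sum_Qw_Q\,g^Q+\Big(1-\sum_Qw_Q\Big)g^\circ .$$

This map is $(J_m,\beta_m,\beta_{m+1})$-outward and has no zero in any $R_Q$ with $Q\in\mathcal Q_m$.

The map $(g^0,\dots,g^d)$ is $(J,0,\beta)$-outward, so it has a zero $t\in W$. The sign conditions on the maps $g^m$ force $t\in R$. The point $\chi(t)$ lies in a cube of some family $\mathcal Q_m$, so $g^m(t)\neq0$. This is a contradiction. □

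**Lemma 4.** If $\sigma$ is a jump cube for $\varphi$ and $W$ is an $s$-witness, then $\operatorname{depth}((\varphi\circ\sigma)_{|W})\ge s$.

**Proof.** Let $s=1$ and $J=\{j\}$, so that $W\subseteq H_j$. For every $\eta\in\,]0,\beta[$, the map $t\mapsto t_j-\eta$ is outward, so $W$ has a point with $t_j=\eta$. By compactness, a sequence in $W$ with $t_j^\nu>0$ converges to a point of $W$ with $t_j=0$. Hence $\varphi\circ\sigma$ is discontinuous on $W$.

Let $s\ge2$, and suppose that the depth is at most $s-1$. Proposition 1, applied on $W$, gives a continuous $\chi:W\to\mathbb R^{s-1}$ such that $\varphi\circ\sigma$ is continuous on each fibre. By Lemma 3, one fibre contains a $1$-witness. This contradicts the first case. □

**Proposition 2.** If $\varphi$ has a jump cube of dimension $k$, then every nested partition of capacity $P$ has a terminal set $E$ with $\operatorname{depth}(\varphi_{|E})\ge\lfloor k/P\rfloor$.

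**Proof.** We may assume that $s\triangleq\lfloor k/P\rfloor\ge1$. The Poincaré–Miranda theorem [10] states that a continuous map $g:[0,1]^r\to\mathbb R^r$ has a zero if each $g_i$ is nonpositive on $\{t_i=0\}$ and nonnegative on $\{t_i=1\}$. Thus $\{0\}^{k-Ps}\times[0,1]^{Ps}$ is a $Ps$-witness.

Suppose that a witness is mapped by $\sigma$ into a set $E$ that is split at level $\ell$. Apply Lemma 3 to $\chi_E\circ\sigma$. This divides the size of the witness by $d_\ell+1$, and the new witness is mapped into one fibre of $\chi_E$. After $L$ steps we have an $s$-witness that $\sigma$ maps into a terminal set. Lemmas 4 and 1.b conclude. □

## 2.3 Existence of jump cubes and proof of Theorem 1

We use four facts from [5, Chapters 3, 4, 6 and 8].

- *Cell decomposition.* Given finitely many definable sets and maps, there is a finite cylindrical decomposition into cells such that each set is a union of cells and each map is continuous on each cell of its domain.
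- *Dimension.* A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}(A)\setminus A)<\dim A=\dim\operatorname{cl}(A)$.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Triangulation.* A compact definable set is definably homeomorphic to a finite simplicial complex in which finitely many given definable subsets are unions of open simplices.

Until the end of Proposition 3, $Z\subseteq\mathbb R^p$ is nonempty and compact, and $\varepsilon:Z\to[-1,1]$ is definable. For $T\subseteq Z$, let $\operatorname{Jump}(T)$ be the set of points $z\in Z$ that are limits of a sequence in $T$ along which $\varepsilon$ does not converge to $\varepsilon(z)$. Write $S\prec T$ if there are continuous maps $w:S\times\,]0,1]\to T$ and $h:S\to\,]0,+\infty[$ such that

$$\|w(z,u)-z\|\le u\quad\text{and}\quad|\varepsilon(w(z,u))-\varepsilon(z)|\ge h(z)\qquad\text{for all }(z,u).\tag{1}$$

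**Lemma 5.** The set $Z$ has a finite partition into nonempty definable *strata*, on each of which $\varepsilon$ is continuous, with the following property. If a stratum $S$ meets the closure of another stratum $T$, then $S\subseteq\operatorname{cl}(T)$ and $\dim S<\dim T$. If moreover $S$ meets $\operatorname{Jump}(T)$, then $S\prec T$.

**Proof.** We first show that, for definable $T$, the set $\operatorname{Jump}(T)$ is a finite union of definable sets $A$ with $A\prec T$. The function

$$h(z)\triangleq\tfrac12\limsup_{T\ni z'\to z}|\varepsilon(z')-\varepsilon(z)|$$

is definable and positive on $\operatorname{Jump}(T)$. Definable choice gives a map $v:\operatorname{Jump}(T)\times\,]0,1]\to T$ that satisfies the inequalities (1). Decompose its domain into cells on which $v$ and $(z,u)\mapsto h(z)$ are continuous. Above each base cell $A$, the lowest cell is a band $\{0<u<b(z)\}$, where $b:A\to\,]0,1]$ is continuous. Then $h$ is continuous on $A$, and $w(z,u)\triangleq v(z,ub(z)/2)$ shows that $A\prec T$.

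We now build the strata by decreasing dimension. Let $Z'$ be the closed definable set that remains to be partitioned, initially $Z$, and let $m\triangleq\dim Z'$. Decompose $Z'$ into cells on which $\varepsilon$ is continuous. Require each cell to be contained in, or disjoint from, each set $\operatorname{cl}(T)$ and each set $A$ attached above to a stratum $T$ already built. Let $Z''$ be the closure of the union of the cells of dimension less than $m$ and of the sets $\operatorname{cl}(C)\setminus C$, for the cells $C$ of dimension $m$. Then $\dim Z''<m$. The new strata are the sets $T\triangleq C\setminus Z''$, for the cells $C$ of dimension $m$. They have dimension $m$ and satisfy $\operatorname{cl}(T)\setminus T\subseteq Z''$. Continue with $Z''$ until it is empty.

A stratum $S\ne T$ that meets $\operatorname{cl}(T)$ is built after $T$. It therefore has smaller dimension and lies in $\operatorname{cl}(T)$. If it meets $\operatorname{Jump}(T)$, then it lies in one of the sets $A$, so $S\prec T$. □

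**Proposition 3.** The depth $k$ of $\varepsilon$ is at most $p$, and $\dim D_j(\varepsilon)\le p-j$ for all $j\le k$. Moreover, $\varepsilon$ has a jump cube of dimension $k$.

**Proof.** *A chain of jumps.* For distinct strata, write $S<T$ if $S\subseteq\operatorname{cl}(T)$. This is a strict partial order. Call the step $S<T$ a *jump* if $S\prec T$. Let $\lambda(S)$ be the largest number of jumps in an increasing chain that starts at $S$, and let $F_j$ be the union of the strata with $\lambda\ge j$. Each $F_j$ is closed, because $S<T$ implies $\lambda(S)\ge\lambda(T)$. Its strata have dimension at most $p-j$.

If $S<T$ and $\lambda(S)=\lambda(T)$, then the step is not a jump, so $S$ misses $\operatorname{Jump}(T)$. Since there are finitely many strata, $\varepsilon$ is continuous on $F_j\setminus F_{j+1}$. Lemma 1.a gives the bounds on $k$ and $\dim D_j(\varepsilon)$, and shows that some chain contains $k$ jumps.

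Suppose that $S\prec T$ and that $T<T'$ is not a jump. We claim that $S\prec T'$. Take $z\in S$. Each point $w(z,1/\nu)$ lies in $\operatorname{cl}(T')\setminus\operatorname{Jump}(T')$. It is thus within $1/\nu$ of a point of $T'$ at which the value of $\varepsilon$ differs by at most $1/\nu$. Hence $z\in\operatorname{Jump}(T')$, and Lemma 5 proves the claim. In our chain, discard the steps before the first jump and merge every other non-jump with the jump before it. We obtain strata

$$S_k\prec S_{k-1}\prec\dots\prec S_0 .$$

*The cube.* Let $w_j$ and $h_j$ be the maps of (1) for $S_j\prec S_{j-1}$. Let $\sigma_k$ be a point of $S_k$. For $j=k,\dots,1$, write $t'\triangleq(t_{j+1},\dots,t_k)$ and define

$$\sigma_{j-1}(t_j,t')\triangleq\begin{cases}w_j\big(\sigma_j(t'),\,t_jt_{j+1}\cdots t_k\big)&\text{if }t_jt_{j+1}\cdots t_k>0,\\ \sigma_j(t')&\text{otherwise.}\end{cases}$$

By induction, $\sigma_{j-1}$ maps $]0,1]^{k-j+1}$ continuously into $S_{j-1}$. It is continuous on the closed cube too, since $\|\sigma_{j-1}(t_j,t')-\sigma_j(t')\|\le t_jt_{j+1}\cdots t_k$.

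For $t\in H_j$, we have $\sigma_0(t)=\sigma_{j-1}(t_j,t')$. If $t_j=0$, this point is $\sigma_j(t')\in S_j$. If $t_j>0$, then

$$|\varepsilon(\sigma_0(t))-\varepsilon(\sigma_j(t'))|\ge h_j(\sigma_j(t'))>0 .$$

Both $\varepsilon\circ\sigma_j$ and $h_j\circ\sigma_j$ are continuous on $]0,1]^{k-j}$. Hence $\sigma_0$ is a jump cube. □

**Proof of Theorem 1.** Consider the data of Assumption 1. Proposition 3 applies to $\varepsilon$ on each nonempty set $Z\cap B$, so Lemma 1 gives $k'\triangleq\operatorname{depth}(\varepsilon)\le p$. Take $z\in D_{k'}(\varepsilon)$, and a closed ball $B$ centred at $z$ such that $f$ has a continuous right inverse $\iota$ on $Z\cap B$. By Lemma 1, $\varepsilon$ has depth $k'$ on $Z\cap B$. Since $\varphi\circ\iota=\widetilde\varphi\circ\iota+\varepsilon$ there and $\varphi=\widetilde\varphi+\varepsilon\circ f$, Lemma 1.b gives $k=k'$.

Proposition 3 provides a jump cube $\sigma_0$ of dimension $k$ for $\varepsilon$ in $Z\cap B$. Then $\iota\circ\sigma_0$ is a jump cube for $\varphi$. Propositions 1 and 2 give the formula. □

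## 2.4 Proof of Theorem 2

We first fold $\Omega$ onto a simplex of dimension $k$, and then partition this simplex.

**Colouring.** Let $D_j\triangleq D_j(\varphi)=D_j(\varepsilon)$. These sets are definable, and Proposition 3 gives $k\le n$ and $\dim D_j\le n-j$ for $j\le k$. Identify $\Omega$ with a finite simplicial complex $K$ in which the sets $D_j$ and $Y_i$ are unions of open simplices. After one barycentric subdivision, we may assume that a simplex lies in $D_j$ whenever all its vertices do.

For a simplex $\tau$, let $\operatorname{lev}(\tau)$ be the largest $j$ such that $\tau\subseteq D_j$. Let $m_j(\tau)$ be the number of vertices of $\tau$ outside $D_j$. Define the *colour*

$$c(\tau)\triangleq\min_{0\le j\le k+1}\big(k-j+m_j(\tau)\big).$$

Since $m_0(\tau)=0$ and $m_{k+1}(\tau)=\dim\tau+1$, we have $c(\tau)\in[\![0,k]\!]$. The colouring has two further properties.

(C1) *Vertices have colour $0$, adding a vertex raises the colour by $0$ or $1$, and $n$-simplices have colour $k$.* The first two claims follow from the definition. For $j\le k$, an $n$-simplex has at most $n-j+1$ vertices in $D_j$, so $m_j\ge j$. It also has $m_{k+1}=n+1\ge k+1$. This proves the third claim.

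(C2) *If $\tau$ is a face of $\tau'$ and $c(\tau)=c(\tau')$, then $\operatorname{lev}(\tau)=\operatorname{lev}(\tau')$.* Otherwise $\tau'$ has a vertex outside $D_l$, where $l\triangleq\operatorname{lev}(\tau)$. For $j\ge l$, this gives $m_j(\tau')\ge m_j(\tau)+1$. For $j<l$, we have $k-j+m_j(\tau')\ge k-l+1\ge c(\tau)+1$, because $m_l(\tau)=0$. Hence $c(\tau')\ge c(\tau)+1$, a contradiction.

**Folding.** Let $\Delta$ be the standard simplex with vertices $e_0,\dots,e_k$, and let $K'$ be the barycentric subdivision of $K$. Define $\pi:\Omega\to\Delta$ to be affine on the simplices of $K'$ and to send the barycentre of $\tau$ to $e_{c(\tau)}$. For $u\in\Delta$, let $\operatorname{top}(u)\triangleq\max\{a:u_a>0\}$.

If $y$ lies in the open simplex $\tau$ of $K$, then $\operatorname{top}(\pi(y))=c(\tau)$, since $c$ is nondecreasing along inclusions. Suppose that points of an open simplex $\tau'$ of the same colour converge to $y$. Then $\tau$ is a face of $\tau'$. By (C2), these points and $y$ lie in the same set $D_l\setminus D_{l+1}$, on which $\varphi$ is continuous. As $K$ is finite,

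$$\varphi\text{ is continuous on }\{y\in\Omega:\operatorname{top}(\pi(y))=a\},\quad\text{for each }a\in[\![0,k]\!].\tag{2}$$

**Continuity of the folded objective.** Let $\rho$ range over the closed $n$-simplices of $K'$. The relative interior of $\rho$ lies in some $Y_i$, so the restriction of $\varphi$ to it extends to a continuous function $\varphi_\rho$ on $\rho$. Lower semicontinuity gives $\varphi\le\varphi_\rho$ on $\rho$.

Conversely, let $y\in Y_i$. Since $Y_i$ is ample and the $(n-1)$-skeleton is nowhere dense in $\mathbb R^n$, the point $y$ belongs to some $\rho$ whose relative interior lies in $Y_i$. For this simplex, $\varphi_\rho(y)=\varphi(y)$. Therefore $\varphi(y)=\min_{\rho\ni y}\varphi_\rho(y)$.

By (C1), each $\rho$ has a nonempty face $\rho_a$ spanned by its vertices sent to $e_a$, for every $a\in[\![0,k]\!]$. The points of $\rho$ above $u$ are the points $\sum_au_az_a$ with $z_a\in\rho_a$. Thus $\pi$ is onto, and

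$$\Psi(u)\triangleq\inf\varphi(\pi^{-1}(u))=\min_\rho\ \min_{z\in\rho_0\times\dots\times\rho_k}\varphi_\rho\Big(\sum_au_az_a\Big).$$

Each inner minimum is taken over a compact set that does not depend on $u$. Hence $\Psi$ is continuous on $\Delta$.

**The nested partition.** A *state* is a partition of $[\![0,k]\!]$ into intervals $I$, together with weights $s_I\ge0$ that sum to $1$. It defines the set

$$C\triangleq\Big\{u\in\Delta:\sum_{a\in I}u_a=s_I\text{ for all }I\Big\}.$$

Its *active interval* $A$ is the last interval with positive weight, so that $\operatorname{top}(u)\in A$ for all $u\in C$. We ensure that each set $E$ to be split at level $\ell$ is $\pi^{-1}(C)$ for a state with $|A|\le\prod_{m\ge\ell}(d_m+1)$. At level $1$, take the single interval $[\![0,k]\!]$, which is possible since $P\ge k+1$.

Split $A$ into nonempty intervals $A_0,\dots,A_r$, with $r\le d_\ell$, each of size at most $\prod_{m>\ell}(d_m+1)$. Define

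$$\chi_E(y)\triangleq\Big(\frac1{s_A}\sum_{a\in A_b}\pi_a(y)\Big)_{b=1}^r,$$

padded with zeros if $r<d_\ell$. Its range is the simplex $\{x\in\mathbb R_+^r:\sum_bx_b\le1\}$. Put $x_0\triangleq1-\sum_{b\ge1}x_b$. The fibre above $x$ corresponds to the state in which $A$ is replaced by the intervals $A_b$, with weights $s_Ax_b$. The new active interval is one of the $A_b$, as required.

Let $s_I(x)$ denote the weights of the new state, which are affine in $x$. Let $\Delta_I$ be the face of $\Delta$ spanned by the $e_a$ with $a\in I$. Then

$$\Phi_E(x)=\min_{v\in\prod_I\Delta_I}\Psi\Big(\sum_Is_I(x)\,v_I\Big),$$

which is continuous in $x$. This proves b). After level $L$ the active interval is a singleton, so (2) proves a). The function $\widetilde\varphi$ played no role in the choice of the partition. □

## 2.5 Proof of Theorem 3

The case $n=1$ is immediate, so let $n\ge2$.

**Sufficiency** (following [9]). Let $P\ge n$, and take the families $\mathcal Q_0,\dots,\mathcal Q_{n-1}$ of Lemma 2 in $\mathbb R^{n-1}$. Let $F_j$ be the closed set of points $y\in\Omega$ such that $(y_1,\dots,y_{n-1})$ lies in a cube of some $\mathcal Q_m$ with $m\ge j$. By Proposition 1 with $q=1$, the first $L$ levels can confine $(y_1,\dots,y_{n-1})$ to the cubes of a single family. Number these cubes by integers. The number $N(y)$ of the cube is locally constant. The last index $4N(y)+\arctan y_n$ determines both the cube and $y_n$, so its fibres have diameter at most $\delta$.

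**Necessity.** The torus of dimension $n-1$ embeds in $\mathbb R^n$: start from a circle, and repeatedly translate into an open half-space and revolve in one more dimension. Fix a copy $M\subseteq\Omega$, with circle coordinates $\theta_1,\dots,\theta_{n-1}:M\to\{z\in\mathbb C:|z|=1\}$. Choose $\delta>0$ such that $\|y-y'\|\le\delta$ implies $|\theta_i(y)-\theta_i(y')|<1$ for all $i$ and all $y,y'\in M$.

Call an open subset of $M$ *liftable* if every $\theta_i$ has a continuous argument on it. For a compact set $F\subseteq M$, let $\kappa(F)$ be the least number of liftable sets that cover $F$.

*Step 1: if a continuous $\chi:F\to\mathbb R$ has fibres of diameter at most $\delta$, then $\kappa(F)\le1$.* For each $x\in\chi(F)$, choose a point $y_x$ in its fibre. By compactness, $x$ has a neighbourhood $V_x$ such that $|\theta_i-\theta_i(y_x)|<1$ on $\chi^{-1}(V_x)$ for all $i$. Average the values $\theta_i(y_x)$ with a partition of unity on $\chi(F)$ subordinate to finitely many $V_x$. We get continuous functions $g_i:\chi(F)\to\mathbb C$ with $|\theta_i-g_i\circ\chi|<1$ on $F$.

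Extend $\chi$ to $M$ and each $g_i$ to $\mathbb R$ by Tietze's theorem. The inequalities persist on an open set $U\supseteq F$, on which $(g_i\circ\chi)/\theta_i$ therefore has positive real part. The set $\{g_i\ne0\}\subseteq\mathbb R$ is a disjoint union of open intervals, so $g_i$ has a continuous argument on it. Hence $\theta_i$ has a continuous argument on $U$.

*Step 2: if every fibre of a continuous $\chi:F\to\mathbb R^d$ has $\kappa\le r$, then $\kappa(F)\le(d+1)r$.* An open cover of a fibre also covers the nearby fibres. So, if the cubes of Lemma 2 are small enough, each set $F\cap\chi^{-1}(Q)$ is covered by liftable sets $U_{Q,1},\dots,U_{Q,r}$. For fixed $m$, the finitely many nonempty sets $F\cap\chi^{-1}(Q)$ with $Q\in\mathcal Q_m$ have pairwise disjoint open neighbourhoods $O_Q$ in $M$. For $a\in[\![1,r]\!]$, the disjoint union $\bigcup_{Q\in\mathcal Q_m}(O_Q\cap U_{Q,a})$ is liftable. These $(d+1)r$ sets cover $F$.

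*Step 3: $\kappa(M)\ge n$.* Suppose that liftable sets $U_1,\dots,U_{n-1}$ cover $M$. The class of $\theta_i$ in $H^1(M;\mathbb Z)$ vanishes on $U_i$, so it comes from $H^1(M,U_i;\mathbb Z)$. The cup product of the $n-1$ classes then comes from $H^{n-1}(M,M;\mathbb Z)=0$. This is impossible, since that product generates the top cohomology of the torus.

Now take a nested partition of type $(d_1,\dots,d_L,1)$ whose terminal sets have diameter at most $\delta$. Step 1 gives $\kappa(M\cap\Omega(x_1,\dots,x_L))\le1$ for all indices. Applying Step 2 at levels $L,\dots,1$ gives $\kappa(M)\le P$. Step 3 gives $P\ge n$.

Finally, $L+1$ adaptive continuous scalar measurements are the same thing as a nested partition with $L+1$ scalar levels. Recovery with error $\eta$ forces terminal diameters of at most $2\eta$, and terminal diameters of at most $\eta$ allow recovery with error $\eta$. The condition is therefore $2^L\ge n$. □

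# 3 Illustrative examples

## 3.1 Fixed charges and terminal costs

Let $\Omega=\mathbb Y$ be a Banach space and let

$$\varphi(y)\triangleq\widetilde\varphi(y)+\sum_{i=1}^mc_i\,\mathbf 1[b_i(y)>0],$$

where $\widetilde\varphi$ is continuous, $c_i\ne0$ and each $b_i$ is of class $C^1$. Assume that the functions $b_i$ that vanish at any given point have linearly independent differentials there. Let $k$ be the largest number of them that vanish at one point.

The sets $F_j$ on which at least $j$ of the $b_i$ vanish show that $\operatorname{depth}(\varphi)\le k$. At a point where $b_1,\dots,b_k$ vanish, the inverse function theorem gives a continuous $\sigma$ with $b_j(\sigma(t))=\eta t_j$, for a small $\eta>0$, while the other $b_i$ keep their signs. This is a jump cube. By Propositions 1 and 2, the depth is $k$ and the formula of Theorem 1 holds, even if the $b_i$ are not definable.

What matters is thus the number of walls that meet at a point. With a fixed charge on each of $100$ variables, one level needs dimension $100$. Two levels of dimensions $10$ and $9$ suffice, and the least number of scalar levels is $7$.

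Similarly, let $f$ be the endpoint map of a controllable linear system in $\mathbb R^2$, with unconstrained $L^2$ controls, and let $\varepsilon$ be a terminal cost. A cost that is constant on each of finitely many concentric rings has depth at most $1$. The grid cost $\lceil z_1\rceil+\lceil z_2\rceil$ has depth $2$, so no continuous scalar function of the whole control removes its discontinuities.

## 3.2 Rank penalties

Let $\varphi\triangleq\widetilde\varphi+\operatorname{rank}$ on the space of $m\times n$ matrices, with $m\le n$ and $\widetilde\varphi$ continuous. The sets $F_j\triangleq\{\operatorname{rank}\le m-j\}$ bound the depth by $m$. The matrices with diagonal $t\in[0,1]^m$ and zeros elsewhere form a jump cube. Thus the $m$ singular values form a one-level index of the smallest possible dimension. The least number of scalar levels is $\lceil\log_2(m+1)\rceil$.

## 3.3 Dense jumps

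Enumerate $[\![1,n]\!]\times\mathbb Q$ as $(i_\nu,q_\nu)_{\nu\ge1}$, and define on $[0,1]^n$

$$\varphi(y)\triangleq\sum_{\nu\ge1}3^{-\nu}\,\mathbf 1[y_{i_\nu}>q_\nu].$$

This function is injective with values in a Cantor set. A compact set on which it is continuous therefore has dimension $0$. By Hurewicz's theorem [8, Theorem VI 7], a continuous map from a nonempty compact metric space $E$ to $\mathbb R^d$ has a fibre of dimension at least $\dim E-d$. Hence a nested partition makes $\varphi$ continuous on all terminal sets only if $\sum_\ell d_\ell\ge n$. Fixing the coordinates shows that this condition is sufficient.

Here the index dimensions add, and nesting gains nothing. The depth is infinite although a finite index suffices, so the formula of Theorem 1 needs some tameness.

# 4 General discussion

## 4.1 Comments on the results

The theorems concern the dimension of the index, not the cost of solving the problem. The partitions in Theorems 1 and 2 use the location of the discontinuities, and their terminal sets may have many components. Theorem 1 also asks for continuity on *every* terminal set. The scalar index $\operatorname{dist}(\cdot,D_1(\varphi))$ leaves at most one discontinuous subproblem, but that subproblem contains all the discontinuity points.

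The mechanism of Theorem 2 is visible for $\varphi(y)=\widetilde\varphi(y)+\mathbf 1[y>0]$ on $[-1,1]$. The index $y$ moves the jump into the reformulation. The index $|y|$ gives the continuous function $\Phi(x)=\min\{\widetilde\varphi(-x),\widetilde\varphi(x)+1\}$ on $[0,1]$. Disconnected fibres cannot be avoided in general. Indeed, suppose that $\varphi$ takes finitely many values and is continuous on the connected fibres of $\chi$. Then $\varphi=\Phi\circ\chi$, so $\Phi$ is discontinuous whenever $\varphi$ is.

With one level and $d_1=k\ge1$, Theorem 2 yields a continuous reformulation on a full-dimensional simplex. Theorems 3 and 2.b of [1] then show that every accumulation point $x^*$ of the covering direct search method gives a local solution $\gamma(x^*)$ of the original problem. This holds for any selection $\gamma$ of global minimizers of the subproblems, with no continuity requirement on $\gamma$.

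## 4.2 Perspectives for future work

Three questions are left open. The first is the optimal type when the terminal sets must be connected, or when the index functions must be polynomial. The second is the analogue of Theorem 1 in which smooth index functions must make the subproblems smooth. The third is the analogue of Theorem 3 when the last level has dimension greater than one.
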